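# Exact Saddle Points for Partially Observable Linear-Quadratic Control with a Large Wasserstein Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic control with Gaussian sensor noise against an adversary that chooses each disturbance distribution from the output history and pays a Wasserstein penalty. Hakobyan and Yang regarded this game as intractable and replaced the penalty by its Gelbrich lower bound. We solve the game without this approximation for all sufficiently large penalty parameters, in two settings. If the initial state and nominal distributions are Gaussian, the latter nondegenerate, the unique optimal policy combines Riccati gains with a Kalman filter. A linear matrix inequality certifies optimality, and it is also necessary for this saddle point in two-stage problems with a known initial state and nonzero output matrix. For stabilizable and detectable systems with nominal covariances bounded above and below, the required penalty is independent of the horizon. If the initial state and nominal distributions instead have bounded support, the same gains are optimal with a nonlinear filter. We also derive performance guarantees and show by example that the value of the Gelbrich recursion can be unattainable.

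## I. Introduction

Stochastic control with noisy measurements rests on the separation principle: one estimates the state and applies a state-feedback law to the estimate. The estimator, however, needs the disturbance distribution. Wasserstein distributionally robust control (WDRC) lets an adversary choose this distribution near a nominal one, so it is no longer clear which estimator to use.

With full state observations, the game with a Wasserstein penalty has a Riccati solution [3]. With partial observations and Gaussian or elliptical nominal distributions, affine policies are optimal when the noise terms are independent and centered [4], [6], or orthogonal [5]. Nylöf et al. [7] recently proved the same for a single Wasserstein ball around the law of the whole noise trajectory. All these problems reduce to convex-concave games in the first two moments.

Hakobyan and Yang [1], [2] introduced a different model, in which the adversary selects each distribution from the past inputs and outputs. They replace the Wasserstein penalty by the Gelbrich bound, and their main theorem [1, Th. 1] gives a policy affine in the conditional mean of the state. Two questions remain. First, the game with the true penalty is unsolved. Second, the conditional mean depends on the adversary's choices, which the controller does not see. If a Kalman filter is substituted for it, the adversary can inject non-Gaussian noise, estimate the state better than the controller does, and exploit the difference. The moment reductions of [4]–[7] do not capture this effect.

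In this work, we show that a large enough Wasserstein penalty makes all such deviations unprofitable. We obtain a saddle point over all Borel policies of both players, for Gaussian data and for boundedly supported data, including empirical nominal distributions. To our knowledge, this is the first exact solution of the game. In the Gaussian case we also give an explicit test on the penalty, a necessary condition, and a convergent algorithm (Section III). We then prove a guaranteed cost property and, for a fixed horizon, an $O(\theta^2)$ optimality gap over Wasserstein balls of small radius $\theta$ (Section IV). Finally, a scalar example shows that the penalty condition of [1] alone does not give our saddle point, and that the value computed in [1] is unattainable in the Gelbrich game however large the penalty (Section V).

## II. Preliminaries

### A. Notation

For a symmetric, possibly indefinite $H$, write $\|x\|_H^2=x^\top Hx$. The set of probability measures on $\mathbb R^{n_x}$ with finite second moment is $\mathcal P_2$. Relative entropy is denoted by $\mathrm{KL}$. Sums without limits run over $t=0,\dots,T-1$, and $c$ is a constant that may change between occurrences.

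### B. Problem Setup

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t .$$
The initial state has a known law in $\mathcal P_2$. The noise $v_t\sim\mathcal N(0,M)$, $M\succ0$, is independent of $x_t$ and all earlier variables.

Both players observe only $I_t=(y_{0:t},u_{0:t-1})$. A control policy $\pi\in\Pi$ consists of Borel maps $u_t=\pi_t(I_t)$. A distribution policy $\gamma$ consists of Borel maps $\mathbb P_t=\gamma_t(I_t)\in\mathcal P_2$, and $\mathbb P_t$ is the law of $w_t$ given the entire past. With $Q,Q_f\succeq0$ and $R\succ0$, the cost is
$$J(\pi,\gamma)=\mathbb E\Big[\|x_T\|_{Q_f}^2+\sum\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big].$$

### C. Wasserstein Ambiguity and Penalty

The squared distance $W_2^2(\mathbb P,\mathbb Q)$ is the minimum of $\mathbb E\|w-z\|^2$ over couplings of $w\sim\mathbb P$ and $z\sim\mathbb Q$. It equals the squared distance between the means plus $W_2^2$ of the centered laws. Optimal couplings can be selected measurably [11, Cor. 5.22].

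The nominal distribution $\mathbb Q_t\in\mathcal P_2$ has mean $\hat w_t$, covariance $\hat\Sigma_t$ and centered version $\mathbb Q_t^0$. Let $\Gamma_{\mathcal D}$ contain the policies with $W_2(\mathbb P_t,\mathbb Q_t)\le\theta$ at every history, and put $J^*_{\rm DR}=\inf_\pi\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi,\gamma)$. The penalized problem is
$$\inf_{\pi\in\Pi}\sup_\gamma J_\lambda(\pi,\gamma),\qquad J_\lambda=J-\lambda\sum\mathbb E\,W_2^2(\mathbb P_t,\mathbb Q_t).\tag{1}$$
Here $J_\lambda$ is evaluated only on pairs with finite expected penalty. A pair $(\pi^*,\gamma^*)$ is a *saddle point* if $J_\lambda(\pi^*,\gamma)\le J_\lambda(\pi^*,\gamma^*)\le J_\lambda(\pi,\gamma^*)$ for all such pairs.

## III. Exact Solution

### A. Reduction to an Estimation Problem

We start from the Riccati recursion of [1], [3], which is that of a deterministic soft-constrained game [8]. Let $\Phi=BR^{-1}B^\top-\lambda^{-1}I$, $P_T=Q_f$, $r_T=0$, and
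$$
\begin{aligned}
p_t(x)&=(I+P_{t+1}\Phi)^{-1}\big(P_{t+1}(Ax+\hat w_t)+r_{t+1}\big),\\
P_tx+r_t&=Qx+A^\top p_t(x),\qquad S_t=Q+A^\top P_{t+1}A-P_t,\\
K_tx+L_t&=-R^{-1}B^\top p_t(x),\qquad m_t(x)=\hat w_t+p_t(x)/\lambda .
\end{aligned}\tag{2}
$$

**Assumption 1.** $\lambda I\succ P_t$ for $t=1,\dots,T$.

The matrices $S_t$ can be indefinite, and we never use their sign.

Next, consider the uncontrolled system
$$\chi_0=x_0,\qquad \chi_{t+1}=A\chi_t+\omega_t,\qquad \eta_t=C\chi_t+v_t .\tag{3}$$
A *noise policy* $\sigma$ draws $\omega_t$ from a law $\sigma_t(\eta_{0:t})$. Fix a noise policy $\sigma^*$ with centered laws, and let $\varphi_t(\eta_{0:t})$ be the conditional mean of $\chi_t$ under $\sigma^*$, given by Bayes' formula. Starting from $\zeta_0=0$, both players can compute
$$\eta_t=y_t-C\zeta_t,\qquad \bar x_t=\zeta_t+\varphi_t(\eta_{0:t}),\qquad \zeta_{t+1}=A\zeta_t+Bu_t+m_t(\bar x_t).$$
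The pair *induced* by $\sigma^*$ is
$$\pi_t^*(I_t)=K_t\bar x_t+L_t,\qquad \gamma_t^*(I_t)=\sigma_t^*(\eta_{0:t})\text{ translated by }m_t(\bar x_t).\tag{4}$$
We write $J_\lambda^*=J_\lambda(\pi^*,\gamma^*)$. Note that $\bar x_t$ is a fixed function of $I_t$, whatever the adversary does.

For any fixed $\pi$, the histories $I_t$ and $\eta_{0:t}$ determine each other. The variables $\chi_t=x_t-\zeta_t$ and $\omega_t=w_t-m_t(\bar x_t)$ obey (3), so choosing $\gamma$ amounts to choosing a noise policy $\sigma$. Let $\mu_t$ be the mean of $\sigma_t$, and put
$$e_t=x_t-\bar x_t=\chi_t-\varphi_t,\qquad g_t(\nu)=\int\|\omega\|^2_{P_{t+1}}\,d\nu-\lambda W_2^2(\nu,\mathbb Q_t^0).$$

**Lemma 1.** *Suppose that Assumption 1 holds, the laws of $\sigma^*$ have uniformly bounded second moments, and each $\varphi_t$ has at most linear growth. Then*
$$J_\lambda(\pi^*,\gamma)=c_0+\sum\mathbb E\big[\|e_t\|_{S_t}^2+g_t(\sigma_t)+2\mu_t^\top P_{t+1}Ae_t\big],\tag{5}$$
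*with $c_0$ independent of $\gamma$. If $\gamma^*$ maximizes (5), then (4) is a saddle point and $\pi^*$ is the unique solution of (1), up to a null set of output sequences.*

The proof is in Appendix A.

### B. Gaussian Nominal Distributions

In this subsection, $x_0$ is Gaussian with covariance $X_0\succeq0$, and $\mathbb Q_t=\mathcal N(\hat w_t,\hat\Sigma_t)$ with $\hat\Sigma_t\succ0$. Take $\sigma_t^*=\mathcal N(0,\Sigma_t)$ with $\Sigma_t\succ0$. Then $\varphi$ is the Kalman filter, with
$$N_t=CX_tC^\top+M,\quad G_t=X_tC^\top N_t^{-1},\quad Y_t=(I-G_tC)X_t,\quad X_{t+1}=AY_tA^\top+\Sigma_t .\tag{6}$$
We couple (6) with the following equations, where $\Lambda_T=0$:
$$
\begin{gathered}
\Lambda_t=(I-G_tC)^\top(S_t+A^\top\Lambda_{t+1}A)(I-G_tC),\\
\Theta_t=P_{t+1}+\Lambda_{t+1},\qquad D_t=\lambda I-\Theta_t,\qquad \Sigma_t=\lambda^2D_t^{-1}\hat\Sigma_tD_t^{-1}.
\end{gathered}\tag{7}
$$
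The last formula is the usual worst-case covariance for a quadratic loss, as used in [4], [6]. The stagewise optimization of [1] corresponds to deleting $A^\top\Lambda_{t+1}A$, which carries the effect of a covariance on later estimation errors.

The main step is to bound how much the adversary can learn about the filter error. For vectors $d=(d_0,\dots,d_{T-1})$, set $d_{-1}=0$, $\kappa_0=0$, and
$$\kappa_{t+1}(d)=\beta_t\big(\kappa_t(d)+2\|Ad_{t-1}\|^2_{\Sigma_t^{-1}}\big)+\|Cd_t\|^2_{M^{-1}},\qquad \beta_t=1-\tfrac12\lambda_{\min}(X_{t+1}^{-1}\Sigma_t)<1 .$$

**Lemma 2.** *Let $\omega_t=\omega_t^*+\delta_t$ with $\delta_t$ square integrable. Suppose that, given the past, $(\omega_t^*,\delta_t)$ has a law depending only on $\eta_{0:t}$, with first marginal $\mathcal N(0,\Sigma_t)$. Then, for $t\ge1$,*
$$\mathbb E\big\|\mathbb E[e_t-\delta_{t-1}\mid\eta_{0:t}]\big\|^2_{Y_t^{-1}}\le\mathbb E\,\kappa_t(\delta).$$

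The proof, in Appendix B, absorbs the displacements into Gaussian noise at a cost in relative entropy. This device is familiar from reverse transport inequalities, notably the shifted composition rule of Altschuler and Chewi [9]. We apply it to conditional laws.

Lemma 2 leads to the following test: find $\tau_1,\dots,\tau_{T-1}>0$ such that
$$\sum_{t=1}^{T-1}\Big(2d_t^\top\Theta_tAd_{t-1}+\tau_t^{-1}\|A^\top\Theta_td_t\|^2_{Y_t}+\tau_t\kappa_t(d)\Big)\le\sum\|d_t\|^2_{D_t}\quad\text{for all }d.\tag{8}$$
By a Schur complement, this is a linear matrix inequality in $\tau$.

**Theorem 1.** *In the Gaussian setting above, the following hold.*

*(i) Suppose that Assumption 1 holds, (6)–(7) have a solution with all $D_t\succ0$, and (8) is feasible. Then (4) is a saddle point, $\pi^*$ is the unique solution of (1) up to null sets, and*
$$J_\lambda^*=c_0+\sum\big(\mathrm{Tr}[S_tY_t]+g_t(\mathcal N(0,\Sigma_t))\big).$$

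*(ii) There is $\lambda_0$ such that the hypotheses of (i) hold for every $\lambda\ge\lambda_0$. For these $\lambda$, the iteration $\Theta\mapsto\Sigma\mapsto G\mapsto\Lambda\mapsto\Theta$, started at zero, converges to the required solution with contraction factor at most $1/2$.*

*(iii) If $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the eigenvalues of all $\hat\Sigma_t$ lie in a fixed compact subset of $(0,\infty)$, then $\lambda_0$ can be chosen independently of $T$.*

The proof is in Appendix C. Each iteration is one forward and one backward pass, so its cost is linear in $T$.

The next result shows that a condition of this kind is needed. The profitable deviation moves a rare tail event to a place where the adversary can recognize it from the output.

**Proposition 1.** *Suppose that Assumption 1 holds and (6)–(7) have a solution with all $D_t\succ0$.*

*(i) If (4) is a saddle point, then for $t\le T-2$ and all vectors $\xi,d,\mu$ with $\|\xi-d\|^2_{\Sigma_t^{-1}}<\|C\xi\|^2_{N_{t+1}^{-1}}$,*
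$$2\mu^\top\Theta_{t+1}A(I-G_{t+1}C)\xi\le\|d\|^2_{D_t}+\|\mu\|^2_{D_{t+1}} .$$

*(ii) If $T=2$, $X_0=0$ and $C\ne0$, then (4) is a saddle point if and only if (8) is feasible.*

The proof is in Appendix D.

### C. Nominal Distributions with Bounded Support

The same gains remain optimal for non-Gaussian data, such as empirical or uniform distributions, once the filter is changed.

**Theorem 2.** *Fix $T$, and suppose that $x_0$ and all $\mathbb Q_t$ have bounded support. For every sufficiently large $\lambda$, there is a noise policy $\sigma^*$ with centered, uniformly boundedly supported laws whose induced pair (4) is a saddle point. The policy $\pi^*$ is the unique solution of (1) up to null sets.*

Appendix E constructs $\sigma^*$ by a dynamic program for (3) that involves no control input. Here the threshold may depend on $T$, and we make no claim of efficient computation.

## IV. Performance Guarantee

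We use the purified outputs $y_t-C\sum_{j<t}A^{t-1-j}Bu_j$ of [14]. They are functions of $(x_0,w,v)$ and, for fixed $\pi$, carry the same information as $I_t$.

Given $\gamma$, define its *frozen version* $\gamma^\circ$ as follows: reconstruct from the purified outputs the history that $\pi^*$ would have produced, and apply $\gamma$ to that history. For every $\pi$, the joint law of the noises and the selected distributions under $(\pi,\gamma^\circ)$ is then the same as under $(\pi^*,\gamma)$.

### A. Guaranteed Cost Property

Let $J^\theta(\pi)$ be the supremum of $J(\pi,\gamma)$ subject to the average budget $\sum\mathbb E\,W_2^2(\mathbb P_t,\mathbb Q_t)\le T\theta^2$. The bound below follows the argument of [1, Prop. 1], now for a controller that uses only $I_t$.

**Proposition 2.** *Under the hypotheses of Theorem 1(i) or Theorem 2,*
$$\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi^*,\gamma)\le J^\theta(\pi^*)\le J_\lambda^*+\lambda T\theta^2 .$$
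*If $T\theta^2$ is exactly the budget spent under $(\pi^*,\gamma^*)$, then the second inequality is an equality and $\pi^*$ minimizes $J^\theta$ over $\Pi$.*

*Proof.* The inequalities follow from $J_\lambda(\pi^*,\gamma)\le J_\lambda^*$, and $\gamma^*$ gives the equality.

Let $\gamma^\circ$ be the frozen version of $\gamma^*$. It meets the budget against every $\pi$. Under $\gamma^\circ$, let $(x,u)$ and $I_t$ be the trajectory and history of $\pi^*$. Let $(x+\Delta x,u+\Delta u)$ be the trajectory of another policy with finite cost. Both $\Delta u_t$ and $\Delta x_{t+1}$ are functions of $I_t$.

Put $q_t=P_tx_t+r_t$. Since $\mathbb E[x_t\mid I_t]=\bar x_t$, (2) gives $\mathbb E[q_{t+1}\mid I_t]=p_t(\bar x_t)$, and hence
$$\mathbb E[x_t^\top Q\Delta x_t+u_t^\top R\Delta u_t]=\mathbb E[q_t^\top\Delta x_t-q_{t+1}^\top\Delta x_{t+1}].$$
As $\Delta x_0=0$ and $q_T=Q_fx_T$, the linear part of the change in cost vanishes. The quadratic part is nonnegative. Thus $J^\theta(\pi)\ge J(\pi,\gamma^\circ)\ge J(\pi^*,\gamma^*)$. ∎

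### B. Optimality Gap

The ratio in [1, Th. 2] compares the worst-case cost with the nominal optimum. Any such comparison loses at least order $\theta$ when $\mathrm{Tr}[Q_f\hat\Sigma_{T-1}]>0$, because dilating the last disturbance raises every policy's cost by that order. A direct comparison gives second order.

**Theorem 3.** *Fix $T$ and problem data as in Section III-B or III-C, and take $\lambda=1/\theta$. There is $c$ such that, for all sufficiently small $\theta$,*
$$\sup_{\gamma\in\Gamma_{\mathcal D}}J(\pi^*,\gamma)\le J^*_{\rm DR}+c\,\theta^2 .$$

*Proof.* All estimates are in $L^2$ under $(\pi^*,\gamma)$, uniformly in $\gamma\in\Gamma_{\mathcal D}$. The signals are bounded as $\theta\to0$. With the couplings of Appendices C and E,
$$\delta_t=(w_t-\hat w_t-z_t)-p_t(\bar x_t)/\lambda+(z_t-\omega_t^*)=O(\theta).$$
Therefore $\mathbb E[e_t\mid I_t]=O(\theta)$, by Lemma 2 or by (14).

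Let $K_t^0,L_t^0,P_t^0$ be given by (2) with $\lambda=\infty$. Completing squares along each path writes the realized cost as a function of $(x_0,w)$ plus
$$\sum\|u_t-U_t\|^2_{R+B^\top P^0_{t+1}B},\qquad U_t=K_t^0x_t+\ell_t(w_{t:T-1}),$$
where $\ell_t$ is linear and $\ell_t(\hat w_{t:T-1})=L_t^0$. Under $\gamma^\circ$, the residual $U_t-\mathbb E[U_t\mid I_t]$ does not depend on the control policy. Hence
$$J(\pi^*,\gamma)-\inf_\pi J(\pi,\gamma^\circ)\le c\sum\mathbb E\big\|K_t\bar x_t+L_t-\mathbb E[U_t\mid I_t]\big\|^2 .$$
Each of $K_t-K_t^0$, $L_t-L_t^0$, $\mathbb E[e_t\mid I_t]$ and $\mathbb E[w_j\mid I_t]-\hat w_j$ for $j\ge t$ is $O(\theta)$. So the right side is $O(\theta^2)$. Since $\gamma^\circ\in\Gamma_{\mathcal D}$, the infimum is at most $J^*_{\rm DR}$. ∎

## V. A Scalar Example

Let $T=2$, $x_0=0$, $\mathbb Q_t=\mathcal N(0,1)$, $A=B=C=Q=Q_f=R=M=1$, and $\lambda>2$. Then $P_1=1+\lambda/(2\lambda-1)\in(3/2,2)$ and $S_1=2-P_1$, so Assumption 1 holds.

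Equation (7) for $\Sigma_0$ is the first-order condition for maximizing the strictly concave function
$$S_1\Sigma/(1+\Sigma)+(P_1-\lambda)\Sigma+2\lambda\sqrt\Sigma .$$
It has a unique solution, with $\Theta_0=P_1+S_1/(1+\Sigma_0)^2\in(3/2,2)$ and $\Theta_1=1$. In this example, $\pi^*$ and $J^*_\lambda$ coincide with the controller and value computed in [1].

### A. Wasserstein Penalty

By Proposition 1, (4) is a saddle point exactly when
$$\Big(1+\sqrt{\Sigma_0/(1+\Sigma_0)}\Big)^2\le(\lambda-1)(\lambda-\Theta_0).$$
This holds for $\lambda\ge4$. For $2<\lambda\le3$ we have $\Sigma_0\ge4$, so the left side exceeds $3.5$ while the right side is at most $3$. Thus (8) cannot be dropped from Theorem 1(i).

### B. Gelbrich Penalty

Let $J_\lambda^G$ be the objective of [1]. In one dimension it replaces $W_2^2$ by the squared difference of the means plus the squared difference of the standard deviations.

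**Proposition 3.** *In this example, $\inf_\pi\sup_\gamma J^G_\lambda(\pi,\gamma)>J_\lambda^*$ for every $\lambda>2$.*

*Proof.* Appendix A applies equally to the Gelbrich penalty, since it too splits into a mean part and a centered part. The two penalties agree under $\gamma^*$.

Let the adversary take $\omega_0=\pm\sqrt{\Sigma_0}$ with equal probabilities. This changes neither the penalty nor $\mathbb Ee_1^2$, but
$$\bar e:=\mathbb E[e_1\mid\eta_{0:1}]=\sqrt{\Sigma_0}\tanh\big(\sqrt{\Sigma_0}\,\eta_1\big)-G_1\eta_1\not\equiv0 .$$
Next take $\sigma_1=\mathcal N(\bar e/(\lambda-1),\Sigma_1)$, and let $\gamma^\circ$ be the frozen version of this policy. By (5),
$$J_\lambda^G(\pi^*,\gamma^\circ)=J_\lambda^*+\mathbb E\bar e^2/(\lambda-1)>J_\lambda^* .$$

Suppose that $\limsup_n\sup_\gamma J^G_\lambda(\pi^n,\gamma)\le J_\lambda^*$ for some policies $\pi^n$. By (9) under $\gamma^*$, their inputs, viewed as functions of $\eta_{0:1}$, converge in $L^2$ to those of $\pi^*$. A subsequence converges Lebesgue-almost everywhere. Under $\gamma^\circ$, the vector $\eta_{0:1}$ has a density and the penalty does not depend on the controller. Fatou's lemma gives $\liminf_nJ^G_\lambda(\pi^n,\gamma^\circ)\ge J^G_\lambda(\pi^*,\gamma^\circ)$ along the subsequence, a contradiction. ∎

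So the value computed in [1] need not be the minimax value of the Gelbrich game when the controller sees only $I_t$. For $\lambda\ge4$, the same number is the exact value of the Wasserstein game.

## VI. Conclusions and Future Work

We have solved the Wasserstein-penalized output-feedback game for sufficiently large penalties, with Gaussian or boundedly supported data. The Wasserstein distance charges for the changes of shape that give the adversary an informational advantage, whereas the Gelbrich bound does not. The optimal policy for smaller penalties, the exact threshold for longer horizons, and the exact solution over $\Gamma_{\mathcal D}$ are not determined here.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $V_T(x)=\|x\|^2_{Q_f}$ and $V_t(x)=\min_u\max_mf_t(x,u,m)$, where
$$f_t(x,u,m)=\|x\|_Q^2+\|u\|_R^2-\lambda\|m-\hat w_t\|^2+V_{t+1}(Ax+Bu+m).$$
By backward induction, $P_t\succeq0$ and $f_t$ is strictly convex in $u$ and strictly concave in $m$. Its stationary point is $(K_tx+L_t,m_t(x))$, and $V_t(x)=\|x\|^2_{P_t}+2r_t^\top x+\text{const}$. It follows that
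$$
\begin{aligned}
&f_t(\bar x+e,\,K_t\bar x+L_t+a,\,m_t(\bar x)+\mu)-V_t(\bar x+e)\\
&\qquad=\|e\|^2_{Q-P_t}+\|a\|_R^2-\lambda\|\mu\|^2+\|Ae+Ba+\mu\|^2_{P_{t+1}},
\end{aligned}
$$
because the left side is quadratic in $(e,a,\mu)$ and vanishes with its gradient at zero.

Put $a_t=u_t-K_t\bar x_t-L_t$ and $c_0=\mathbb EV_0(x_0)$. Split each disturbance and each penalty into mean and centered parts, and telescope. For square-integrable inputs and disturbances,
$$
\begin{aligned}
J_\lambda(\pi,\gamma)=c_0+\sum\mathbb E\big[&\|e_t\|^2_{S_t}+g_t(\sigma_t)+2\mu_t^\top P_{t+1}Ae_t\\
&+\|a_t\|^2_{R+B^\top P_{t+1}B}+2a_t^\top B^\top P_{t+1}(Ae_t+\mu_t)\big].
\end{aligned}\tag{9}
$$
Under $\pi^*$, a finite penalty and linear growth make all signals square integrable, and $a_t=0$. This gives (5).

Under $\gamma^*$, the law of $(\chi,\eta)$ does not depend on $\pi$, while $\mu_t=0$ and $\mathbb E[e_t\mid I_t]=0$. Therefore
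$$J_\lambda(\pi,\gamma^*)=J_\lambda^*+\sum\mathbb E\|a_t\|^2_{R+B^\top P_{t+1}B}.$$
If some input is not square integrable under $\gamma^*$, the cost is infinite. In that case, switching to the nominal distributions at the first such stage gives the adversary infinite cost with finite penalty. The remaining claims follow, since the outputs have a positive density. ∎

### B. Proof of Lemma 2

We use two facts. First, if $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ is independent of $(U,V)$, the chain rule and convexity of relative entropy give, for any law $\nu$,
$$\mathrm{KL}\big(\mathrm{law}(U,V+Z)\,\|\,\nu\otimes\mathcal N(0,\Sigma)\big)\le\mathrm{KL}(\mathrm{law}(U)\|\nu)+\tfrac12\mathbb E\|V\|^2_{\Sigma^{-1}} .\tag{10}$$

Second, let $Z$ be an independent standard Gaussian vector and $\|H\|^2=\beta\in(0,1)$. The channel $U\mapsto HU+(I-HH^\top)^{1/2}Z$ contracts relative entropy with respect to $\mathcal N(0,I)$ by the factor $\beta$. For $H=\sqrt\beta I$, this is entropy decay along the Ornstein–Uhlenbeck semigroup [10, Ch. 5]. The general channel is that one followed by the channel of $H/\sqrt\beta$, which preserves $\mathcal N(0,I)$.

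Put $\varepsilon_t=e_t-\delta_{t-1}$, with $\delta_{-1}=0$, and
$$k_t=2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\varepsilon_t\mid\eta_{0:t})\,\|\,\mathcal N(0,Y_t)\big).$$
Then $k_0=0$. With $\iota_{t+1}$ denoting the filter's innovation, the Kalman recursion reads
$$\varepsilon^-=A\varepsilon_t+A\delta_{t-1}+\omega_t^*,\qquad \iota_{t+1}=C\varepsilon^-+C\delta_t+v_{t+1},\qquad \varepsilon_{t+1}=\varepsilon^--G_{t+1}\iota_{t+1}.$$
We now condition on $\eta_{0:t}$.

*Prediction.* The vector $\omega_t^*$ is independent of $(\varepsilon_t,\delta_{t-1})$. To compute the law of $\varepsilon^-$, replace it by the sum of two independent $\mathcal N(0,\Sigma_t/2)$ vectors $Z_1,Z_2$. Apply (10) to $(\varepsilon_t,A\delta_{t-1}+Z_1)$. Data processing transfers the bound to $A\varepsilon_t+A\delta_{t-1}+Z_1$, with reference law $\mathcal N(0,X_{t+1}-\Sigma_t/2)$. After whitening, adding $Z_2$ is the channel with $H=X_{t+1}^{-1/2}(X_{t+1}-\Sigma_t/2)^{1/2}$, and $\|H\|^2=\beta_t$. Thus
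$$2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\varepsilon^-\mid\eta_{0:t})\,\|\,\mathcal N(0,X_{t+1})\big)\le\beta_t\big(k_t+2\mathbb E\|A\delta_{t-1}\|^2_{\Sigma_t^{-1}}\big).$$

*Update.* Apply (10) to $(\varepsilon^-,C\delta_t+v_{t+1})$, which adds $\mathbb E\|C\delta_t\|^2_{M^{-1}}$ to this bound. The linear map from that pair to $(\varepsilon_{t+1},\iota_{t+1})$ sends the reference law to $\mathcal N(0,Y_{t+1})\otimes\mathcal N(0,N_{t+1})$. Since $(\eta_{0:t},\iota_{t+1})$ is equivalent to $\eta_{0:t+1}$, the chain rule shows that $k_{t+1}$ is at most the resulting bound.

By induction, $k_t\le\mathbb E\kappa_t(\delta)$. Finally, any law $\nu$ with mean $m$ satisfies $\|m\|^2_{Y^{-1}}\le2\mathrm{KL}(\nu\|\mathcal N(0,Y))$, by the variational formula for relative entropy with linear test functions. ∎

### C. Proof of Theorem 1

*(i)* The predicted error $e^-_{t+1}=Ae_t+\omega_t$, with $e_0^-=x_0-\mathbb Ex_0$, satisfies $e_t=(I-G_tC)e_t^--G_tv_t$. Up to constants independent of $\gamma$, the recursion for $\Lambda_t$ gives
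$$\mathbb E\|e_t\|^2_{S_t}=\mathbb E\big[\|e_t^-\|^2_{\Lambda_t}-\|e_{t+1}^-\|^2_{\Lambda_{t+1}}+2\mu_t^\top\Lambda_{t+1}Ae_t+\|\omega_t\|^2_{\Lambda_{t+1}}\big]+\text{const}.$$

Given $\eta_{0:t}$, couple $\omega_t$ optimally with $z_t\sim\mathbb Q_t^0$, independently of the rest of the past. Set $\omega_t^*=\lambda D_t^{-1}z_t\sim\mathcal N(0,\Sigma_t)$ and $\delta_t=\omega_t-\omega_t^*$. Then
$$\|\omega_t\|^2_{\Theta_t}-\lambda\|\omega_t-z_t\|^2=-\|\delta_t\|^2_{D_t}+\|z_t\|^2_{\lambda^2D_t^{-1}-\lambda I}.$$
Substituting both identities into (5) yields
$$J_\lambda(\pi^*,\gamma)-J_\lambda^*=\sum\mathbb E\big[2\mu_t^\top\Theta_tAe_t-\|\delta_t\|^2_{D_t}\big].\tag{11}$$
The constant is $J_\lambda^*$ because $\delta_t=0$ under $\gamma^*$: a positive definite linear map is an optimal transport map. For couplings that are not optimal, (11) holds with "$\ge$".

The cross term at $t=0$ vanishes, since $\mathbb E[e_0\mid\eta_0]=0$. For $t\ge1$, write $e_t=\delta_{t-1}+\varepsilon_t$. The vector $\mu_t$ is a function of $\eta_{0:t}$ and is the mean of $\delta_t$ given the entire past. Young's inequality, Jensen's inequality and Lemma 2 therefore give
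$$2\mathbb E\mu_t^\top\Theta_tAe_t\le\mathbb E\big[2\delta_t^\top\Theta_tA\delta_{t-1}+\tau_t^{-1}\|A^\top\Theta_t\delta_t\|^2_{Y_t}+\tau_t\kappa_t(\delta)\big].$$
By (8), the right side of (11) is nonpositive. Lemma 1 now applies, and (5) gives the value.

*(ii) and (iii)* We work under the hypotheses of (iii), with constants independent of $T$ and of large $\lambda$. For fixed $T$ the recursions are finite, so the bounds needed below hold without these hypotheses, with constants depending on $T$.

Choose $K$ with $A+BK$ stable. Choose $\bar P\succeq Q_f$ with $\bar P-(A+BK)^\top\bar P(A+BK)\succeq Q+K^\top RK+I$. For some $\lambda_1$ and all $x,m$,
$$\|x\|^2_{Q+K^\top RK}+\|(A+BK)x+m\|^2_{\bar P}-\lambda_1\|m\|^2\le\|x\|^2_{\bar P}.$$
For $\lambda>\lambda_1$, induction in the minimax recursion of Appendix A gives $0\preceq P_t\preceq\bar P\preceq\lambda_1I$. Hence Assumption 1 holds and the $S_t$ are bounded.

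Consider symmetric sequences with $\max_t\|\Theta_t\|\le\lambda/2$. The corresponding $\Sigma_t$ are bounded, and $\Sigma_t\succeq c_1I$ for some $c_1>0$. Comparing the Kalman filter with a stable fixed-gain observer gives $X_t\preceq c_2I$. With $F_t=A(I-G_tC)$,
$$F_tX_tF_t^\top\preceq X_{t+1}-\Sigma_t\preceq(1-c_1/c_2)X_{t+1}.$$
Since $X_j\succeq c_1I$ for $j\ge1$, it follows that
$$\|F_{t-1}\cdots F_j\|^2\le(c_2/c_1)(1-c_1/c_2)^{t-j},\qquad 1\le j\le t.$$
So the $\Lambda_t$ are bounded, and so is the updated $\Theta$.

Now differentiate the iteration in a direction with $\max_t\|\dot\Theta_t\|=1$. We have $\dot\Sigma_t=O(1/\lambda)$, $\dot X_0=0$ and $\dot X_{t+1}=F_t\dot X_tF_t^\top+\dot\Sigma_t$. By the exponential bound, $\dot X_t$ and $\dot G_t$ are $O(1/\lambda)$. Next, $\dot\Lambda_t=F_t^\top\dot\Lambda_{t+1}F_t+O(1/\lambda)$, so $\dot\Lambda_t=O(1/\lambda)$ as well.

For large $\lambda$, the iteration thus maps this closed convex set into itself with Lipschitz constant at most $1/2$. Its fixed point has $\|\Theta_t\|\le c$, and $\beta_t\le1-c_1/(2c_2)$. With $\tau_t=1$, the left side of (8) is at most $c\sum\|d_t\|^2$, while $D_t\succeq(\lambda-c)I$. Hence (8) holds for large $\lambda$. ∎

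### D. Proof of Proposition 1

*(i)* For $s\to\infty$, define the events
$$E_1=\{\|\omega_t^*-s(\xi-d)\|\le1\},\qquad E_2=\{\|\iota_{t+1}-sC\xi\|\le\sqrt s\}.$$
Let the adversary use $\delta_t=sd\,\mathbf 1_{E_1}$, $\delta_{t+1}=s\mu\,\mathbf 1_{E_2}$, and no other displacement. This is a valid policy, since $E_2$ is observed at stage $t+1$. We have
$$\Pr(E_1)=\exp\big(-\tfrac12s^2\|\xi-d\|^2_{\Sigma_t^{-1}}+O(s)\big).$$
Conditionally on $E_1$, both $\iota_{t+1}-sC\xi$ and $e_{t+1}-s(I-G_{t+1}C)\xi$ are bounded in $L^2$. In particular, $\Pr(E_2\mid E_1)\to1$.

Outside $E_1$, the pair $(e_{t+1},\iota_{t+1})$ equals its undisplaced version, whose components are independent Gaussians. Hence
$$\mathbb E\big[(1+\|e_{t+1}\|)\mathbf 1_{E_2\setminus E_1}\big]\le\exp\big(-\tfrac12s^2\|C\xi\|^2_{N_{t+1}^{-1}}+o(s^2)\big)=o(\Pr(E_1)).$$
The cross term of (11) at stage $t$ is zero, since $\mu_t$ is deterministic and $\mathbb Ee_t=0$. Therefore
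$$\frac{J_\lambda(\pi^*,\gamma)-J_\lambda^*}{s^2\Pr(E_1)}\ge2\mu^\top\Theta_{t+1}A(I-G_{t+1}C)\xi-\|d\|^2_{D_t}-\|\mu\|^2_{D_{t+1}}+o(1).$$
At a saddle point the left side is nonpositive, which proves (i).

*(ii)* Sufficiency is Theorem 1(i). For necessity, note that $X_1=\Sigma_0$, and put $b=(I-G_1C)\xi-d$. The pair $(d,b)$ is arbitrary because $I-G_1C$ is invertible. Factoring the joint Gaussian density of noise and innovation in both orders gives
$$\|\xi-d\|^2_{\Sigma_0^{-1}}+\|Cd\|^2_{M^{-1}}=\|C\xi\|^2_{N_1^{-1}}+\|b\|^2_{Y_1^{-1}} .$$
So (i) says that $q_1>0$ implies $q_2\ge0$, where
$$q_1=\|Cd\|^2_{M^{-1}}-\|b\|^2_{Y_1^{-1}},\qquad q_2=\|d\|^2_{D_0}+\|\mu\|^2_{D_1}-2\mu^\top\Theta_1A(d+b).$$
As $C\ne0$, the set $\{q_1>0\}$ is nonempty and dense in $\{q_1\ge0\}$. The S-lemma [13] then provides $\tau\ge0$ with $q_2-\tau q_1\ge0$ everywhere. If $\Theta_1A\ne0$, necessarily $\tau>0$, and minimizing over $b$ gives (8). If $\Theta_1A=0$, then (8) holds for small $\tau$. ∎

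### E. Proof of Theorem 2

Constants here are independent of large $\lambda$, of the history and of the adversary. As $\lambda\to\infty$, the $P_t$ and $S_t$ converge, so they are bounded and Assumption 1 holds. Let the supports of $x_0$ and all $\mathbb Q_t^0$ lie in the centered ball of radius $\varrho$. Let $\mathbb B$ be the closed centered ball of radius $\varrho+1$, and set $\mathcal X_0=\mathbb B$ and $\mathcal X_{t+1}=A\mathcal X_t+\mathbb B$.

*Step 1: Construction.* Consider the decision process for (3) whose state is the posterior $b$ of $\chi_t$ on $\mathcal X_t$ and whose action is a law $\nu$ on $\mathbb B$. The reward, to be maximized, is $\mathrm{Tr}[S_t\mathrm{Cov}(b)]+g_t(\nu)$.

The state and action spaces are weakly compact, and the reward is continuous. The transition is weakly continuous because the Gaussian likelihood is continuous and positive. Hence some Borel Markov policy is optimal from every state [12, Ch. 3]. It defines a noise policy $\sigma^*$ with posteriors $b_t^*$ and bounded means $\varphi_t$.

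All reward terms other than the penalties are bounded, and the actions $\mathbb Q_t^0$ incur no penalty. Optimality therefore gives $|g_t(\sigma_t^*)|\le c$ at every history.

*Step 2: Smoothness.* Given $\eta_{0:t}$, let $h_t(x)$ be the expectation of
$$\sum_{j=t+1}^{T-1}\big(\|\chi_j-\varphi_j\|^2_{S_j}+g_j(\sigma_j^*)\big)$$
when $\chi_{t+1}=x$ and $\sigma^*$ is used afterwards.

Write $h_t$ as an integral over the future observations and noises. The variable $x$ enters only through $\chi_j=A^{j-t-1}x+(\text{bounded})$, in the quadratic terms and in the Gaussian densities of $v_j=\eta_j-C\chi_j$. Differentiating those densities produces polynomials in the $v_j$. Thus $h_t$ is twice continuously differentiable, and $h_t$, $\nabla h_t$ and $\nabla^2h_t$ are bounded by $c(1+\|x\|^2)$. Treating $\|x-x'\|\le1$ and $\|x-x'\|>1$ separately, we obtain
$$|h_t(x)-h_t(x')-\nabla h_t(x')^\top(x-x')|\le c\|x-x'\|^2,\qquad x\in\mathbb R^{n_x},\ x'\in\mathcal X_{t+1}.\tag{12}$$

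*Step 3: First-order condition.* Fix $\eta_{0:t}$ and let
$$\psi(\omega)=\|\omega\|^2_{P_{t+1}}+\int h_t(A\chi+\omega)\,b_t^*(d\chi).$$
We claim that $\sigma_t^*$ maximizes $\Psi(\nu)=\int\psi\,d\nu-\lambda W_2^2(\nu,\mathbb Q_t^0)$ over laws on $\mathbb B$.

Play $(1-\epsilon)\sigma_t^*+\epsilon\nu$ at this history, and keep the later maps $\sigma_j^*(\eta_{0:j})$. Let $\alpha_j$ be the posterior probability at stage $j$ that the component $\nu$ was used. The new posterior mean differs from $\varphi_j$ by at most $c\alpha_j$. Moreover,
$$\mathbb E\alpha_j^2=\epsilon\,\mathbb E[\alpha_j\mid\nu\text{ used}]=o(\epsilon),$$
by dominated convergence and positivity of the observation densities. By orthogonality, using $\varphi_j$ in place of the new posterior mean changes the total reward by $o(\epsilon)$. Since $\Psi$ is concave, optimality gives $\epsilon(\Psi(\nu)-\Psi(\sigma_t^*))\le o(\epsilon)$. This proves the claim.

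Let $(\omega_t^*,z_t)$ be an optimal coupling of $\sigma_t^*$ and $\mathbb Q_t^0$. Almost surely, $\omega_t^*$ maximizes $\psi(\omega)-\lambda\|\omega-z_t\|^2$ on $\mathbb B$, since otherwise a measurable selection of maximizers would increase $\Psi$. As $\psi$ is $c$-Lipschitz on $\mathbb B$, comparison with $\omega=z_t$ gives $\|\omega_t^*-z_t\|\le c/\lambda<1/2$. The maximizer is therefore interior, and
$$\nabla\psi(\omega_t^*)=2\lambda(\omega_t^*-z_t).\tag{13}$$

The mean $\mu^*$ of $\sigma_t^*$ has norm below $1/2$, so centering $\sigma_t^*$ keeps its support in $\mathbb B$. Centering raises $g_t$ by $\|\mu^*\|^2_{\lambda I-P_{t+1}}$. Future rewards are unchanged if later decisions compensate for this known translation. Hence $\mu^*=0$, and Lemma 1 applies to $\sigma^*$.

*Step 4: Information gained by deviating.* Take any $\sigma$ with finite penalty. Given $\eta_{0:t}$, draw $(\omega_t,z_t,\omega_t^*)$ independently of the rest of the past, with marginals $\sigma_t,\mathbb Q_t^0,\sigma_t^*$ and with both couplings to $z_t$ optimal. Put $\delta_t=\omega_t-\omega_t^*$ and $\Delta=\sum\mathbb E\|\delta_t\|^2$.

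Let $\chi_t'\in\mathcal X_t$ be the state driven from $x_0$ by $\omega^*$, and let $b_t'$ be its law given $\eta_{0:t}$. Then $\mathbb E\|\chi_t-\chi_t'\|^2\le c\Delta$.

Compare the law of $(x_0,\omega^*_{0:t-1},\eta_{0:t})$ with its law under $\sigma^*$. The successive conditional laws of the $\omega_j^*$ agree. That of $\eta_j$ is a mixture of translates of $\mathcal N(C\chi_j',M)$ by $C(\chi_j-\chi_j')$. By the chain rule and convexity, the relative entropy is at most $c\Delta$. Conditioning on $\eta_{0:t}$ gives $\mathbb E\,\mathrm{KL}(b_t'\|b_t^*)\le c\Delta$. Pinsker's inequality and boundedness of $\mathcal X_t$ then yield
$$\mathbb E\|b_t'-b_t^*\|^2_{\rm TV}\le c\Delta,\qquad \mathbb E\big\|\mathbb E[e_t\mid\eta_{0:t}]\big\|^2\le c\Delta .\tag{14}$$

*Step 5: No deviation is profitable.* Since $\mu_t=\mathbb E[\delta_t\mid\eta_{0:t}]$, (14) bounds the cross terms in (5) by $c\Delta$. Telescoping the other terms with the functions $h_t$ gives
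$$J_\lambda(\pi^*,\gamma)-J_\lambda^*\le c\Delta+\sum\mathbb E\big[g_t(\sigma_t)-g_t(\sigma_t^*)+h_t(A\chi_t+\omega_t)-h_t(A\chi_t+\omega_t^*)\big].$$

Expand both values of $h_t$ at $A\chi_t'+\omega_t^*$ using (12). Their expected difference is at most $\mathbb E[\nabla h_t(A\chi_t'+\omega_t^*)^\top\delta_t]+c\Delta$. Given $\eta_{0:t}$, the vector $\chi_t'$ is independent of $(\omega_t^*,\delta_t)$. The gradient is bounded on $\mathcal X_{t+1}$, so by (14), averaging it over $b_t^*$ instead of $b_t'$ costs at most $c\Delta$.

Both couplings are optimal, so the difference of the $g_t$ terms expands exactly as a quadratic in $\delta_t$. The $t$-th summand is therefore at most
$$\mathbb E\big[\big(\nabla\psi(\omega_t^*)-2\lambda(\omega_t^*-z_t)\big)^\top\delta_t\big]-\lambda\mathbb E\|\delta_t\|^2+c\Delta .$$
The first term vanishes by (13). Hence $J_\lambda(\pi^*,\gamma)-J_\lambda^*\le(c-\lambda)\Delta\le0$ for large $\lambda$, and Lemma 1 completes the proof. ∎

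## References

[1] A. Hakobyan and I. Yang, "Wasserstein distributionally robust control of partially observable linear systems: Tractable approximation and performance guarantee," arXiv:2203.17045, 2022.

[2] A. Hakobyan and I. Yang, "Wasserstein distributionally robust control of partially observable linear stochastic systems," arXiv:2212.04644, 2022.

[3] K. Kim and I. Yang, "Distributional robustness in minimax linear quadratic control with Wasserstein distance," *SIAM J. Control Optim.*, 2023.

[4] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[5] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[6] A. Schöbi, N. Lanzetti, F. Dörfler, R. D'Andrea, and A. Terpin, "Distributionally robust linear quadratic Gaussian regulator with stationary distributions," arXiv:2410.22826.

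[7] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[8] T. Başar and P. Bernhard, *H∞-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[9] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv:2311.14520, 2023.

[10] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[11] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[12] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*. Springer, 1996.

[13] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 2007.

[14] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, 2006.
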